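\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{A dimension-free linear formulation of the integer hull\\ of block-structured systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $A\in\Z^{m\times n}$. Eisenbrand and Rothvoss (SODA 2026) proved that the integer hull of $\{x\in\R^n: Ax\le b\}$ has an inequality description whose right-hand side is affine in $b$ on each residue class modulo a number $D$. Their $D$ grows with $n$. Our \emph{main result} bounds $D$ by a function of two parameters that do not involve the size of $A$. One is the depth of a recursive deletion of rows and columns that breaks $A$ into blocks whose columns are totally unimodular. The other is the common denominator of the inverses of the square submatrices of $A$. The second dependence is necessary once the variables carry bounds. In particular, one modulus serves all $n$-fold, tree-fold and multistage stochastic matrices with given block size, depth and largest entry, however many blocks they have and with all entries of $b$ varying at once. The hull is described explicitly, by Gomory's group inequalities modulo $D$. The cutting plane proof does not extend to this setting, because $n$-fold systems can have linear Chv\'atal rank. Our proof rounds random solutions of the system modulo $D$ instead.
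\end{abstract}

\section{Introduction}

For $A\in\Z^{m\times n}$ and $b\in\Z^m$ let $P(b)=\{x\in\R^n: Ax\le b\}$. The \emph{integer program}
\[
  \max\{c^Tx: x\in P(b)\cap\Z^n\}
\]
is a linear program over the \emph{integer hull} $P(b)_I=\conv(P(b)\cap\Z^n)$. We study how this hull moves with $b$. If $A$ is totally unimodular, then $P(b)_I=P(b)$ by the theorem of Hoffman and Kruskal, see~\cite{Sch}. For general $A$, Cook, Gerards, Schrijver and Tardos~\cite{CGST} showed that one finite list of normal vectors describes all the hulls. Eisenbrand and Rothvoss~\cite{ER} found that the right-hand sides can be taken affine on residue classes. Let us call $D\in\N$ a \emph{modulus} of $A$ if there are integer matrices $B,C$ and integer vectors $f_r$, $r\in\{0,\dots,D-1\}^m$, such that
\begin{equation}\label{eq:modulus}
  P(b)_I=\{x\in\R^n: Bx\le f_r+Cb\}\qquad\text{whenever } b\equiv r\pmod D .
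\end{equation}
Their theorem provides a modulus that depends on $n$ and $\|A\|_\infty$.

The motivation comes from block-structured programs. An \emph{$n$-fold} matrix consists of many small diagonal blocks and a few linking rows. A \emph{2-stage stochastic} matrix has a few linking columns instead, and a \emph{4-block} matrix has both. A modulus that grows with the dimension can be used on only one block at a time. This was enough in~\cite{CKLPP,ER} for 2-stage programs with large entries, but not for 4-block programs. Lassota and Ligthart~\cite{LL} then obtained faster algorithms for the latter, and Ligthart~\cite{Lig} developed convexity on residue classes for value functions of separable convex programs. Building on this, Jansen, Ohnesorge and Wambsganz~\cite{JOW} and Kouteck\'y, Lassota and Ligthart~\cite{KLL} independently proved that 4-block integer programming is fixed-parameter tractable. For that purpose $b$ has to move only in a subspace of small dimension, and the period obtained in~\cite{KLL} grows with this dimension.

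The polyhedral question remains: \emph{which families of matrices of unbounded size have a common modulus?} To our knowledge this was open already for $n$-fold matrices.

\subsection*{Contribution}

We answer the question for all matrices that can be broken into totally unimodular blocks by a recursion of bounded depth.

The \emph{incidence graph} of $A$ has the rows and columns as vertices, and an edge $ij$ whenever $A_{ij}\ne0$. A set $K$ of vertices is \emph{unimodular} if the columns in $K$, taken with all their entries in $A$, form a totally unimodular matrix. A set of vertices has \emph{depth} $0$ if all its connected components are unimodular. It has depth at most $d\ge1$ if each component $K$ is unimodular or has a vertex $v$ such that $K\setminus\{v\}$ has depth at most $d-1$. The depth of $A$ is that of the whole vertex set. It is at most the treedepth of the incidence graph, but a matrix of depth $0$ can have arbitrarily large treewidth.

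The \emph{fractionality} $\varphi(A)$ is the least positive integer such that $\varphi(A)\,\bar A^{-1}$ is integral for every nonsingular square submatrix $\bar A$ of $A$, compare~\cite{BKO}. Note that $\|A\|_\infty\le\varphi(A)$. Finally, for $D\in\N$ and $r\in\Z^m$, let
\[
  G_r=\conv\big\{(r-A\xi)\bmod D:\ \xi\in\{0,\dots,D-1\}^n\big\}+\R^m_{\ge0},
\]
where remainders are taken in $\{0,\dots,D-1\}$. This is a group polyhedron in the sense of Gomory~\cite{Gom}. It depends only on $A$ and $r$ modulo $D$.

\begin{theorem}\label{thm:main}
For all $d,\varphi\in\N$ there is a computable $D=D(d,\varphi)$ such that the following holds for every $A\in\Z^{m\times n}$ of depth at most $d$ with $\varphi(A)\le\varphi$:
\begin{quote}
For all $b,r\in\Z^m$ with $b\equiv r\pmod D$, one has
\begin{equation}\label{eq:main}
  P(b)_I=\{x\in\R^n: b-Ax\in G_r\}.
\end{equation}
\end{quote}
In particular, $D$ is a modulus of $A$. Conversely, for every integer matrix $A$, each modulus of $\binom{A}{I}$ is a multiple of $\varphi(A)$.
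\end{theorem}

Appending the identity changes neither depth nor fractionality. Thus a family of systems $Ax\le b$, $x\le u$ of bounded depth has a common modulus \emph{if and only if} its fractionality is bounded. Totally unimodular matrices have depth $0$, and the matrices with $n$ columns treated in~\cite{ER} have depth at most $n$. The theorem also covers a totally unimodular matrix with $d$ additional columns, provided all subdeterminants are bounded.

For the usual block structures no hypothesis on $\varphi$ is needed. The \emph{primal treedepth} of $A$ is the treedepth of the graph on the columns in which two columns are adjacent if they share a nonzero row. The \emph{dual treedepth} is the primal treedepth of $A^T$. The first is bounded for 2-stage and multistage stochastic matrices, the second for $n$-fold and tree-fold matrices.

\begin{corollary}\label{cor:blocks}
For all $d,\Delta\in\N$ there is a computable $D$ such that~\eqref{eq:main} holds for every $A$ with $\|A\|_\infty\le\Delta$ of one of the following kinds.
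\begin{enumerate}[a)]
\item The primal or the dual treedepth of $A$ is at most $d$.
\item $A=[A_1|\cdots|A_s]$ with all $A_i$ totally unimodular, of any size, and at most $d$ rows are nonzero in more than one $A_i$.
\end{enumerate}
\end{corollary}

An example of b) is integer multicommodity flow in which at most $d$ arcs have a joint capacity. The next result, proved in the appendix, shows that depth cannot be replaced by pathwidth, that a bound on the maximal subdeterminants does not suffice, and that the number of cutting plane rounds is not dimension-free.

\begin{theorem}\label{thm:limits}
\begin{enumerate}[a)]
\item There is no common modulus for the matrices with $\varphi(A)=2$ whose incidence graph has pathwidth at most a certain absolute constant.
\item For each $N$ there is a matrix with $N+1$ independent columns, all of whose nonzero maximal subdeterminants are $\pm2$, that has no modulus smaller than $N$.
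\item For $n\equiv2\pmod 4$ there is an $n$-fold system with $n$ blocks of three variables, one linking equation and coefficients in $\{0,\pm1\}$ whose Chv\'atal rank exceeds $n/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Our bound on $D$ is non-elementary in $d$, and we have not tried to optimize it. In the definition of a unimodular set, the entries in rows outside $K$ count. We do not know whether Theorem~\ref{thm:main} remains true if they are ignored.
\end{remark}

\subsubsection*{Applications}

\noindent i) For the matrices above, the value function $b\mapsto\min\{f(x): Ax=b,\ x\in\Z^n\}$ of a separable convex $f$ is convex on every class modulo $D$, in all $m$ coordinates jointly. This removes the dependence of the period on the dimension of the subspace in~\cite{KLL}. It also makes the convexity of integer cones from~\cite{CKLPP} independent of the number of rows. See Section~\ref{sec:value}.

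\medskip\noindent ii) Add $p$ arbitrary columns to a matrix of bounded incidence treedepth and bounded fractionality. The resulting integer program reduces to $D^p$ explicit mixed integer linear programs with $p$ integer variables, where $D$ does not depend on $p$. For 4-block programs this is an exact version of the mixed integer program that yields an almost feasible solution in~\cite{ER}, and it gives another proof of the tractability result of~\cite{JOW,KLL}. See Section~\ref{sec:milp}.

\subsubsection*{Proof idea}

In~\cite{ER} each round of cutting planes multiplies the modulus, so Theorem~\ref{thm:limits}\,c) forces us to take another route. We read a point in the right-hand side of~\eqref{eq:main} as the mean of a random integer vector that satisfies the constraints modulo $D$ and in expectation. We round this vector to a random \emph{exact} solution without increasing the expectation of any convex function of a single coordinate.

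To make an induction possible we ask for more: the rounding has to preserve the joint distribution of a few chosen coordinates modulo a chosen number. Then any number of blocks can be rounded separately and put together again, and the linking rows still hold as congruences. What is left is a problem in bounded dimension. Linking columns are handled by splitting the objective into parts that involve only boundedly many blocks. For a totally unimodular block with a few extra columns we construct a dual solution, by averaging boundedly many subgradients of the linear programming value function. Finally, bounded fractionality implies that only a few blocks meet both a linking row and a linking column.

\section{Periods of lattices}\label{sec:periods}

All random vectors in this paper take finitely many values. For real vectors we write $u\sqsubseteq z$ if each $u_i$ lies between $0$ and $z_i$. A sum is \emph{conformal} if its terms lie in a common orthant. The \emph{Graver elements} of a lattice $\Lambda\subseteq\Z^N$ are its $\sqsubseteq$-minimal nonzero vectors. Every vector of $\Lambda$ is a conformal sum of Graver elements. A separable convex function $f(z)=\sum_if_i(z_i)$ satisfies
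\begin{equation}\label{eq:exchange}
  f(z-u)+f(z'+u)\le f(z)+f(z')\qquad\text{if } u\sqsubseteq z-z'.
\end{equation}
In particular, if $f(0)=0$, then $f$ is superadditive on conformal sums.

A \emph{$D$-mixture} of $\Lambda$ is a random vector $Z\in\Lambda+D\Z^N$ with $\Ex Z\in\spn\Lambda$. A multiple $D$ of $q$ is an \emph{$(\ell,q)$-period} of $\Lambda$ if, for every $D$-mixture $Z$ and every set $I$ of at most $\ell$ coordinates, there is a random vector $Z'\in\Lambda$ such that
\begin{enumerate}[(P1)]
\item $\Ex h(Z'_i)\le\Ex h(Z_i)$ for all $i$ and all convex $h:\Z\to\R$, and
\item $Z'_I\bmod q$ and $Z_I\bmod q$ have the same distribution.
\end{enumerate}
By (P1), $\Ex Z'=\Ex Z$, and $Z'$ lies in the smallest box that contains the values of $Z$. Multiples of an $(\ell,q)$-period are $(\ell,q)$-periods. A \emph{period} is a $(0,1)$-period. A class of lattices is \emph{uniform} if, for all $\ell$ and $q$, its members have a common $(\ell,q)$-period. A finite union of uniform classes is uniform. All periods constructed below are computable from the parameters.

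A \emph{cost} is a function $c=f+\psi$, where $f$ is separable convex and $\psi(z)$ depends only on $z_I\bmod q$. It is \emph{coercive} if every $f_i(t)$ tends to infinity with $|t|$. The following lemma says that periods are characterized by the absence of a duality gap for the relaxation modulo $D$. Duals of this kind go back to Bell and Shapiro~\cite{BS}.

\begin{lemma}\label{lem:dual}
If $D$ is an $(\ell,q)$-period of $\Lambda$, then
\begin{equation}\label{eq:nogap}
  \inf_{z\in\Lambda}c(z)\le\Ex c(Z)
\end{equation}
for all $D$-mixtures $Z$ and all costs $c$ with $|I|\le\ell$. Conversely, a multiple $D$ of $q$ is an $(\ell,q)$-period if this holds for all such costs that are coercive.
\end{lemma}

\begin{proof}
The first statement follows from $\Ex c(Z')\le\Ex c(Z)$. For the second, fix $Z$ and $I$, and let $Q=\prod_iQ_i$ be the smallest box containing the values of $Z$. Let $\chi(z)$ list first the numbers $|z_i-a|$, for all $i$ and $a\in Q_i\cap\Z$, and then the indicators of the possible residues of $z_I$. A convex function on $Q_i\cap\Z$ is a constant plus a nonnegative combination of the functions $|z_i-a|$. Hence $Z'$ exists if $\Ex\chi(Z)$ lies in $\conv\chi(\Lambda\cap Q)$ plus the nonnegative orthant of the first group of coordinates.

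Otherwise separation gives a cost $c=f+\psi$ with $f\ge0$ and $c(z)>\Ex c(Z)$ for all $z\in\Lambda\cap Q$. (Take $c=0$ if this set is empty.) Adding a large multiple of the $\ell_1$-distance to $Q$ yields a coercive cost that violates~\eqref{eq:nogap}.
\end{proof}

Part b) of the next lemma is an analogue of the decomposition theorem of Baum and Trotter~\cite{BT}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[a)]
\item An $(\ell,q)$-period of $\Lambda$ is an $(\ell,q)$-period of each coordinate projection of $\Lambda$.
\item If $D$ is a period of $\Lambda$, $v\in\Z^N$ and $t\in\N$, then each $z\in\Lambda+tDv$ is a conformal sum of $t$ vectors of $\Lambda+Dv$.
\item If $D$ is a period of $\Lambda$, then the entries of its Graver elements are smaller than $2D$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Lift the values of a mixture of the projection to $\Lambda+D\Z^N$. Every real vector is the mean of a random vector with entries in $D\Z$. Adding such a vector on the hidden coordinates, we can move the mean into $\spn\Lambda$. Round this mixture and project.

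b) Let $Z=z-Dv$ with probability $1/t$ and $Z=-Dv$ otherwise. The mean is $(z-tDv)/t$, so $Z$ is a $D$-mixture. If $z'$ is a value of $Z'$, then $u=z'+Dv\sqsubseteq z$. Continue with $z-u\in\Lambda+(t-1)Dv$.

c) Let $z\in\Lambda$ with $z_i\ge2D$. By b), $z-2De_i$ is a conformal sum $u+u'$ with $u,u'\in\Lambda-De_i$. Then $z=(u+De_i)+(u'+De_i)$ is a conformal sum of nonzero vectors of $\Lambda$.
\end{proof}

We also need the passage from midpoints to general convex combinations due to Kouteck\'y, Lassota and Ligthart~\cite{KLL}. We use it only in bounded dimension, and include a proof.

\begin{lemma}\label{lem:midpoint}
Let $\Gamma$ be a lattice of rank at most $k$, where $k\ge1$. Let $\phi:\Gamma\to\R$ satisfy $2\phi(v)\le\phi(v+w)+\phi(v-w)$ for all $v,w\in\Gamma$. Then $\phi(0)\le\Ex\phi(Y)$ for each random $Y\in2k\Gamma$ with $\Ex Y=0$.
\end{lemma}

\begin{proof}
Minimizing $\Ex\phi(Y)$ over the distributions with mean $0$ on a given finite set is a linear program. So we can assume that the values $y_j$ of $Y$ are the vertices of a simplex $S\ni0$. Subtracting an affine function, we can assume $\phi(y_j)=0$ for all $j$. Let $y$ be a vertex of the convex hull of the maximizers of $\phi$ on $S\cap\Gamma$. Then $y$ is not the midpoint of two distinct points of $S\cap\Gamma$, since both would be maximizers.

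If all barycentric coordinates of $y$ were below $1/2$, two of them, say those of $y_i$ and $y_j$, would exceed $1/(2k)$. Then $y\pm(y_i-y_j)/(2k)\in S\cap\Gamma$, which is impossible. So the coordinate of some $y_j$ is at least $1/2$, and $2y-y_j\in S\cap\Gamma$. This forces $y=y_j$, and hence $\phi(0)\le0$.
\end{proof}

\section{Proof of the main theorem}

We show that uniformity is preserved by linking rows and by linking columns, and that it holds for totally unimodular blocks with a few extra columns. Then we assemble $A$ from these pieces.

\subsection{Linking rows}

\begin{proposition}\label{prop:rows}
Let $\mathcal C$ be a uniform class and $k,\Delta\in\N$. Consider all lattices
\[
  \Lambda=\{z\in\Lambda_1\times\dots\times\Lambda_s: Wz=0\},
\]
where $s$ is arbitrary, $\Lambda_i\in\mathcal C$, and $W$ is an integer matrix with $k$ rows, $\|W\|_\infty\le\Delta$, and at most $k$ nonzero columns in each factor. They form a uniform class.
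\end{proposition}

\begin{proof}
Fix $\ell,q$, a set $I$ with $|I|\le\ell$ and a coercive cost $c$. Put $\Pi=\Lambda_1\times\dots\times\Lambda_s$. A Graver element $\gamma$ of $\Pi$ is supported on one factor. By Lemma~\ref{lem:basic}\,c), $\|W\gamma\|_\infty\le g$ for a number $g$ depending only on $\mathcal C,k,\Delta$. So there are at most $\theta=(2g+1)^kq^\ell$ \emph{types} $(W\gamma,\gamma_I\bmod q)$. Let $L$ be the least common multiple of the nonzero subdeterminants of integer matrices with $k$ rows and entries bounded by $g$. Put $M=qL(\theta+1)$ and let $D$ be a common $(k+\ell,2kM)$-period of $\mathcal C$. We verify~\eqref{eq:nogap} for a $D$-mixture $Z$ of $\Lambda$.

\smallskip\noindent\emph{Rounding the factors.}
Let $I_i$ consist of the coordinates of factor $i$ that lie in $I$ or belong to a nonzero column of $W$. The part $Z^{(i)}$ of $Z$ is a $D$-mixture of $\Lambda_i$. Round it to $Y^{(i)}\in\Lambda_i$, preserving the distribution of the residue modulo $2kM$ on $I_i$. Couple these vectors as follows. First draw $Z$. Then draw each $Y^{(i)}$ conditioned on having the same residue on $I_i$ as $Z^{(i)}$. This does not change the distribution of $Y^{(i)}$. The resulting vector $Y\in\Pi$ satisfies
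\begin{equation}\label{eq:glued}
  \Ex c(Y)\le\Ex c(Z),\qquad WY\equiv WZ\equiv0\pmod{2kM},\qquad \Ex\,WY=W\,\Ex Z=0 .
\end{equation}

\noindent\emph{Halving.}
We claim that if $z\in\Pi$ and $Wz=2Mw$ with $w\in\Z^k$, then there is $u\in\Pi$ with $u\sqsubseteq z$, $Wu=Mw$ and $u_I\equiv0\pmod q$. Write $z$ as a conformal sum of Graver elements and let $x$ count the terms of each type. Then $Hx=2Mw$, where $H$ has one column $W\gamma$ per type.

Suppose more generally that $x\ge0$ and $Hx=tw$ with $t\ge M$. Then $x/t$ dominates a convex combination of at most $\theta+1$ vertices of $\{y\ge0: Hy=w\}$. So $x\ge qLy$ for one vertex $y$, and $Ly$ is integral. We remove terms with multiplicities $qLy$, which lowers $t$ by $qL$. After $\theta+1$ such steps, let $u$ be the sum of the removed terms. Each type occurs in $u$ a multiple of $q$ times, and the claim follows.

\smallskip\noindent\emph{Repairing the linking rows.}
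On $\Gamma=\Z^k\cap\spn(W\Pi)$ define
\[
  \phi(v)=\min\{c(z): z\in\Pi,\ Wz=Mv\}.
\]
By Cramer's rule, $Lv$ is an integer combination of vectors $W\gamma$, so $\phi$ is finite. We now use an exchange argument as in~\cite{Lig}. Let $z^\pm$ be optimal for $v\pm w$ and apply the claim to $z^+-z^-$. Both $z^+-u$ and $z^-+u$ are feasible for $v$, and they have the same values of $\psi$ as $z^+$ and $z^-$. By~\eqref{eq:exchange}, $2\phi(v)\le\phi(v+w)+\phi(v-w)$. Lemma~\ref{lem:midpoint} and~\eqref{eq:glued} give
\[
  \min_\Lambda c=\phi(0)\le\Ex\phi(WY/M)\le\Ex c(Y)\le\Ex c(Z).\qedhere
\]
\end{proof}

\subsection{Linking columns}

\begin{proposition}\label{prop:columns}
Let $\mathcal C$ be a uniform class and $k\in\N$. Consider all lattices
\[
  \Lambda=\{(x,y_1,\dots,y_s): x\in\Z^k,\ (x,y_i)\in\Lambda_i\text{ for all }i\},
\]
where $s\ge1$ is arbitrary and $\Lambda_i\in\mathcal C$. They form a uniform class.
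\end{proposition}

\begin{proof}
For bounded $s$ this follows from Proposition~\ref{prop:rows} and Lemma~\ref{lem:basic}\,a): give each block its own copy of $x$ and equate the copies. We reduce to this case.

\smallskip\noindent\emph{Graver elements have a bounded $x$-part.}
This also follows from Klein's lemma~\cite{Kle}, but there is a short direct argument. Let $D_0$ be a common period of $\mathcal C$, let $(x,y_1,\dots,y_s)\in\Lambda$ and $R=\|x\|_\infty>0$. Dirichlet's approximation theorem gives an integer $1\le p\le(2kD_0)^k$ and $v\in\Z^k$ with $\|px/R-v\|_\infty\le1/(2kD_0)$. Note that $\|v\|_\infty=p$. Put $t=\lfloor R/(pD_0)\rfloor$ and $\delta=x-tD_0v$. If $R$ exceeds a bound $g$ depending on $k$ and $D_0$, then $D_0v\sqsubseteq x$, $D_0v\ne x$, and
\[
  \|\delta\|_1\le \frac{R}{2pD_0}+kD_0p<t .
\]
By Lemma~\ref{lem:basic}\,b), $(\delta,y_i)$ is a conformal sum of $t$ vectors of $\Lambda_i-D_0(v,0)$. One of them has the form $(0,y_i')$. Then $(D_0v,y_1',\dots,y_s')\in\Lambda$ shows that the given vector is not a Graver element. So Graver elements satisfy $\|x\|_\infty\le g$, for every $s$.

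\smallskip\noindent\emph{Splitting the cost.}
Fix $\ell,q$, a set $I$ with $|I|\le\ell$ and a coercive cost $c=f+\psi$. After a translation by a vector of $\Lambda$ and subtraction of constants, $0$ minimizes $c$ on $\Lambda$, and $\psi$ and all $f_j$ vanish at $0$. Let $X=\{x\in\Z^k:\|x\|_\infty\le q^\ell g\}$. Let $X_0$ consist of those $x\in X$ that extend to a vector of every $\Lambda_i$. Choose a nonempty set $S_0$ of at most $\ell+|X|$ blocks that contains the blocks $i$ for which $y_i$ has a coordinate in $I$ and, for each $x\in X\setminus X_0$, a block to which $x$ does not extend.

Write $c=c_0+\sum_{i\notin S_0}c_i$, where $c_i$ is the part of $f$ on $y_i$ and $c_0$ is the rest. For $x\in X_0$ let $\phi_i(x)$ be the minimum of $c_i$ over the vectors of $\Lambda$ with first part $x$; this includes $i=0$. By the optimality of $0$, the all-ones vector lies in the cone
\[
  \Big\{w\ge0:\ \sum_iw_i\phi_i(x)\ge0\text{ for all }x\in X_0\Big\}.
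\]
The extreme rays of this cone have at most $|X|+1$ nonzero entries. Hence $c$ is a sum of costs $c^w=\sum_iw_ic_i$, where $w$ lies in the cone and has such small support.

Let $\Lambda^w$ be defined like $\Lambda$, but with only the blocks in $S_0$ and in the support of $w$. We claim that $c^w\ge0$ on $\Lambda^w$. If the $x$-part of $z\in\Lambda^w$ lies in $X$, then it lies in $X_0$, and $c^w(z)\ge\sum_iw_i\phi_i(x)\ge0$. Write a general $z\in\Lambda^w$ as a conformal sum of Graver elements. Among any $q^\ell$ of them, a nonempty subset has sum $0$ modulo $q$ on $I$. So $z$ is a conformal sum $z_0+u_1+\dots+u_t$ of vectors of $\Lambda^w$ with $x$-part in $X$, such that each $u_j$ vanishes modulo $q$ on $I$. By superadditivity, $c^w(z)\ge c^w(z_0)+\sum_jc^w(u_j)\ge0$.

Finally, let $D$ be a common $(\ell,q)$-period of the lattices with at most $\ell+2|X|+1$ blocks. A $D$-mixture $Z$ of $\Lambda$ projects to a $D$-mixture of $\Lambda^w$, so $\Ex c^w(Z)\ge0$ by Lemma~\ref{lem:dual}. Summing gives $\Ex c(Z)\ge0$, which is~\eqref{eq:nogap}.
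\end{proof}

\subsection{Totally unimodular blocks}

\begin{proposition}\label{prop:tu}
Let $k,\kappa\in\N$. Consider all lattices
\[
  \Lambda=\{(p,x,Up+Tx): p,x\text{ integral}\}\subseteq\Z^N,
\]
where $T$ is totally unimodular, $U$ is an integer matrix with at most $k$ columns $U_j$, and all subdeterminants of each $[T|U_j]$ are at most $\kappa$ in absolute value. They form a uniform class.
\end{proposition}

The proof takes the rest of this subsection. We first arrange that $I$ consists of the coordinates of $p$. If $I$ contains a coordinate of $x$, move its column from $T$ to $U$. If $I$ contains a row in which $T$ has a nonzero entry, pivot on this entry first. This turns the row into a coordinate of $x$ and preserves the hypotheses. On a zero row of $T$, the residue of a vector of $\Lambda+q\Z^N$ is determined by that of $p$. These steps increase $k$ by at most $\ell$. So we can assume that $p\in\Z^k$ with $k\ge1$ (add a zero column and project if necessary), and that $\psi$ depends on $p\bmod q$.

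Let $c=f+\psi$ be coercive and interpolate each $f_i$ linearly between integers. Define
\[
  V_0=\{(0,x,Tx): x\text{ real}\},\quad Ep=(p,0,Up),\quad
  \Phi(z)=\min_{z+V_0}f,\quad F(p)=\Phi(Ep).
\]
The functions $\Phi$ and $F$ are finite and convex, and all subgradients of $\Phi$ lie in $V_0^\perp$. Since $f$ is affine on unit cubes and $T$ is totally unimodular, $F(p)$ is attained in $\Lambda$ when $p$ is integral. Put
\[
  \mu(p)=\min\{F(p'): p'\in p+q\Z^k\}\qquad(p\in\Z^k).
\]
We will find a multiple $D$ of $q$, depending on $k,\kappa,q$ only, and a vector $\pi\perp\Lambda$ with
\begin{equation}\label{eq:price}
  f(z)-\pi^Tz\ge\mu(z_I)\qquad\text{for all } z\in\Lambda+D\Z^N .
\end{equation}
For a $D$-mixture $Z$ this gives $\Ex c(Z)\ge\Ex[\mu(Z_I)+\psi(Z)]\ge\min_\Lambda c$, as required. After a translation by a vector of $\Lambda$, the function $F$ has a minimizer $p^*\in[0,1)^k$. Fix $s^*\in\partial\Phi(Ep^*)$ with $E^Ts^*=0$.

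\subsubsection*{The shape of the value function}

A nonzero vector of $V_0^\perp$ is \emph{elementary} if its support is minimal. Up to scaling, it is a unit vector on a coordinate of $p$ or a row of a simplex tableau of $[-T|I]$. So we can take elementary vectors $y$ in $\{0,\pm1\}^N$. By Cramer's rule, $E^Ty$ then lies in $\mathcal A=\{a\in\Z^k:\|a\|_\infty\le\kappa\}$. We use the following form of Farkas' lemma~\cite[Theorem~22.6]{Roc}. For a box $Q$ and $u\in\R^N$,
\begin{equation}\label{eq:farkas}
  (u+V_0)\cap Q\ne\emptyset\iff y^Tu\in y^TQ\ \text{ for all elementary }y .
\end{equation}
Call $u,u'$ \emph{compatible} if $(y^Tu)(y^Tu')\ge0$ for all elementary $y$. The hyperplanes $a^Tp=\beta$ with $0\ne a\in\mathcal A$ and $\beta\in\Z$ cut $\R^k$ into closed \emph{cells}. Each cell lies in a unit cube, and its vertices lie in $\frac1L\Z^k$ for a number $L$ depending on $k$ and $\kappa$.

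\begin{lemma}\label{lem:shape}
\begin{enumerate}[a)]
\item If $u$ and $z-z'$ are compatible, then $\Phi(z+u)-\Phi(z)\ge\Phi(z'+u)-\Phi(z')$.
\item $F$ is affine on each cell.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $z^1\in z+u+V_0$ and $z^0\in z'+V_0$ minimize $f$ on these sets. For elementary $y$, the number $y^Tu$ lies between $0$ and $y^T(z^1-z^0)$. By~\eqref{eq:farkas} there is $w\in u+V_0$ with $w\sqsubseteq z^1-z^0$. Now apply~\eqref{eq:exchange}.

b) Let $p$ be interior to the cell and let $z$ minimize $f$ on $Ep+V_0$. Choose $s\in V_0^\perp\cap\partial f(z)$. The function $f(\cdot)-s^T(\cdot)$ is affine on the box $Q=[\lfloor z\rfloor,\lceil z\rceil]$ and has a global minimum at the relatively interior point $z$. So all points of $Q$ are global minimizers. For elementary $y$, the interval $y^TQ$ has integer endpoints and contains $y^TEp$. Hence it contains $y^TEp'$ for every $p'$ in the cell. By~\eqref{eq:farkas}, $Ep'+V_0$ meets $Q$, and $F(p')=f(z)-s^Tz+s^TEp'$.
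\end{proof}

We fix constants, all depending on $k,\kappa,q$ only. Let $M=qL$, $g=k!\,\kappa^k$ and $J=q\,k!\,(k\kappa g)^k$. With $h_i=2k\kappa R_i+1$, let
\[
  R_0=kM+1,\qquad R_1=R_0+k(h_0+q)g,\qquad R_2=kh_1g .
\]
Suppose that $z=Ep+\sum_j\nu_ju_j$, where $\nu_j\ge0$ and the $u_j$ are integral and pairwise compatible. Then
\begin{equation}\label{eq:far}
  \Phi(z)-\Phi(z-u_j)\ge\Phi(Ep'+u_j)-\Phi(Ep')\qquad\text{if }\nu_j\ge h_i\text{ and }\|p\|_\infty,\|p'\|_\infty\le R_i .
\end{equation}
Indeed, for elementary $y$ the number $y^Tu_j$ is an integer and $|y^TE(p-p')|\le h_i-1$. So $u_j$ is compatible with $z-u_j-Ep'$, and Lemma~\ref{lem:shape}\,a) applies.

\subsubsection*{Balanced lower bounds}

Let $\mathcal H$ be the convex hull of all subgradients of $\Phi$ at points $Ep$ with $p$ real and $\|p\|_\infty\le R_2$. It is compact and contains $s^*$. Let $\mathcal D=\{\delta\in\Z^k:\|\delta\|_\infty\le R_0\}$. The next lemma certifies each value $\mu(\delta)$ by an affine function whose slope along $\Lambda$ can be cancelled within $\mathcal H$ at a bounded ratio.

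\begin{lemma}\label{lem:balanced}
For each $\delta\in\mathcal D$ there are $s_\delta,s'_\delta\in\mathcal H$ with $s_\delta+Js'_\delta\perp\Lambda$ and
\[
  \Phi(E\delta+u)\ge\mu(\delta)+s_\delta^Tu\qquad\text{for all }u\in\R^N .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the convex hull of the affine functions that support $\Phi$ at a point $Ep$ with $\|p\|_\infty\le R_2$. We show that for each $w\in\R^k$ there are $\tau\in\mathcal L$ and $s'\in\mathcal H$ with
\begin{equation}\label{eq:minimax}
  \tau(E\delta+Ew)+J\,s'^TEw\ge\mu(\delta).
\end{equation}
Since $\mathcal L\times\mathcal H$ is compact and convex, the minimax theorem then gives one pair that works for all $w$. For this pair the left side is affine in $w$ and bounded below, hence constant. We can therefore take $s_\delta$ to be the slope of $\tau$, and $s'_\delta=s'$.

The vector $w$ lies in a pointed cone of the arrangement $a^Tp=0$, $a\in\mathcal A$. Write $w=\sum_j\nu_j\gamma_j$ with $\nu_j\ge0$ and at most $k$ integral extreme rays $\gamma_j$ of this cone, $\|\gamma_j\|_\infty\le g$. The vectors $E\gamma_j$ are pairwise compatible. Define
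\[
  H_j=\max\{F(p+\gamma_j)-F(p): p\in\R^k,\ \|p\|_\infty\le R_1\}.
\]
The choice $p=p^*$ shows $H_j\ge0$.

Let $s'$ be a subgradient of $\Phi$ at $z=h_1\sum_jE\gamma_j$. By convexity and~\eqref{eq:far}, we have $s'^TE\gamma_j\ge\Phi(z)-\Phi(z-E\gamma_j)\ge H_j$ for all $j$. Next let $\bar\nu_j=\min\{\nu_j,h_0\}$ and let $\tau$ support $\Phi$ at $E(\delta+\sum_j\bar\nu_j\gamma_j)$. If $\bar\nu_j=h_0$, then~\eqref{eq:far} with $p'=p^*$ shows that $\tau$ is nondecreasing in direction $E\gamma_j$. So the left side of~\eqref{eq:minimax} is at least $\Theta(\bar\nu)$, where
\[
  \Theta(\lambda)=F\Big(\delta+\sum_j\lambda_j\gamma_j\Big)+J\sum_j\lambda_jH_j,\qquad0\le\lambda_j\le h_0 .
\]

By Lemma~\ref{lem:shape}\,b), $\Theta$ is minimized at a vertex $\lambda$ of the subdivision of this box by the hyperplanes $\sum_j\lambda_j\,a^T\gamma_j=\beta$, where $a\in\mathcal A$ and $\beta\in\Z$. By Cramer's rule, each nonzero $\lambda_j$ is at least $q/J$. Round the $\lambda_j$ up to multiples of $q$, one at a time. The argument of $F$ keeps norm at most $R_1$. By convexity, rounding a nonzero $\lambda_j$ increases $F$ by at most $qH_j\le J\lambda_jH_j$. We end at a point of $\delta+q\Z^k$. Hence $\mu(\delta)\le\Theta(\lambda)\le\Theta(\bar\nu)$.
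\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tu}]
Put $t'=h_2(J+1)|\mathcal D|$, $t=(k+1)t'$ and $D=Mt$. Define $\pi\perp\Lambda$ by
\[
  t\,\pi=h_2\sum_{\delta\in\mathcal D}(s_\delta+Js'_\delta)+(t-t')s^* .
\]
To prove~\eqref{eq:price}, let $z\in Ep+Dv+V_0$ with $p,v$ integral. Write $(p-p^*)/D=\sum_{j=0}^k\lambda_jp_j$ as a convex combination of vertices of one cell, with $\lambda_0\ge1/(k+1)$. The vectors $u_j=M(Ep_j+v)$ are integral. They are pairwise compatible, because $y^Tv\in\Z$ for elementary $y$. Modulo $V_0$ we have $z=Ep^*+\sum_jt\lambda_ju_j$.

Let $t_j=\lfloor t\lambda_j\rfloor$ for $j\ge1$, and $t_0=t-\sum_{j\ge1}t_j$. Then $t_0\ge t\lambda_0\ge t'$. Modulo $V_0$ we get $z=E\delta+\sum_{j\ge0}t_ju_j$, where
\[
  \delta=p-\sum_{j\ge0}t_jMp_j=p^*+M\sum_{j\ge1}(t\lambda_j-t_j)(p_j-p_0).
\]
The first expression shows that $\delta$ is integral and $\delta\equiv p\equiv z_I\pmod q$. The second shows $\delta\in\mathcal D$.

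We estimate $\Phi(z)$ in three steps. The vector $u=\sum_{j\ge1}t_ju_j$ is compatible with $z-u-Ep^*$, and $s^{*T}u_j$ does not depend on $j$. So Lemma~\ref{lem:shape}\,a) gives
\[
  \Phi(z)-\Phi(E\delta+t_0u_0)\ge\Phi(Ep^*+u)-\Phi(Ep^*)\ge(t-t_0)\,s^{*T}u_0 .
\]
Applying~\eqref{eq:far} with $i=2$ a total of $t_0-h_2$ times gives
\[
  \Phi(E\delta+t_0u_0)-\Phi(E\delta+h_2u_0)\ge(t_0-h_2)\,s^Tu_0\qquad\text{for every }s\in\mathcal H .
\]
Finally, $\Phi(E\delta+h_2u_0)\ge\mu(\delta)+h_2s_\delta^Tu_0$ by Lemma~\ref{lem:balanced}.

As $t_0\ge t'$, the vector $t\pi-h_2s_\delta-(t-t_0)s^*$ is a nonnegative combination of elements of $\mathcal H$ of total weight $t_0-h_2$. So it equals $(t_0-h_2)s$ for some $s\in\mathcal H$. With this $s$, the three estimates add up to
\[
  f(z)\ge\Phi(z)\ge\mu(\delta)+t\,\pi^Tu_0=\mu(z_I)+\pi^Tz .\qedhere
\]
\end{proof}

\subsection{Assembling the matrix}

For a set $K$ of vertices of the incidence graph, let $\partial K$ be the set of its neighbors outside $K$.

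\begin{lemma}\label{lem:mixed}
Let $K_1,\dots,K_s$ be disjoint connected vertex sets with no edges between them. If a row $i$ and a column $j$ belong to every $\partial K_l$, then $s\le4\varphi(A)^2$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(A)$. For each $l$ take a shortest path from $j$ to $i$ with nonempty interior in $K_l$. Its interior rows and columns form a bidiagonal nonsingular matrix. Set $x_j=1$ and choose the values of the interior columns so that the interior rows vanish. These columns then contribute a nonzero number $\alpha_l\in\frac1\varphi\Z$ to row $i$.

For a set $S$ of indices, consider the square submatrix formed by $i$, $j$ and the paths in $S$. The Schur complement of its interior part is $\alpha=A_{ij}+\sum_{l\in S}\alpha_l$. If $\alpha\ne0$, then $1/\alpha$ is an entry of the inverse. Thus $|\alpha|\le\varphi$ in any case, and $|\sum_{l\in S}\alpha_l|\le2\varphi$. So at most $2\varphi^2$ of the $\alpha_l$ have any given sign.
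\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a connected set $K$ define a lattice $\Lambda(K)\subseteq\Z^{K\cup\partial K}$ as follows. The entries $x_j$ at columns are arbitrary integers. The entry at a row $i$ is $\sum_jA_{ij}x_j$, summed over the edges $ij$ that have an endpoint in $K$. Let $\mathcal C_e$ be the class of all $\Lambda(K)$ where $\varphi(A)\le\varphi$, the set $K$ has depth at most $e$, and $|\partial K|\le d-e$. We show by induction on $e\le d$ that $\mathcal C_e$ is uniform. Note that Proposition~\ref{prop:tu} covers the lattices $\Z^k$, and that Proposition~\ref{prop:rows} with $W=0$ covers products.

Suppose that $K$ is unimodular. Then $\Lambda(K)$ has the form in Proposition~\ref{prop:tu}. Here $T$ comes from the columns in $K$, and $U$ from the columns $A_j$ in $\partial K$, with their entries in the rows of $\partial K$ set to zero. A nonsingular square submatrix of $[T|A_j]$ that uses the last column has a cofactor $\pm1$. So its determinant is at most $\varphi$ in absolute value. Setting at most $d$ entries of that column to zero changes a determinant by at most $d\varphi$. The proposition therefore applies with $k=d$ and $\kappa=(d+1)\varphi$.

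Otherwise choose $v\in K$ such that $K\setminus\{v\}$ has depth at most $e-1$, and put $S=\partial K\cup\{v\}$. Each component $K_l$ of $K\setminus\{v\}$ has $\partial K_l\subseteq S$, so $\Lambda(K_l)\in\mathcal C_{e-1}$. We sort the components into three groups.
\begin{itemize}
\item If $\partial K_l$ consists of rows, we use Proposition~\ref{prop:rows}. We take the product of all these lattices and add, for each row in $S$, a coordinate equal to the sum of their entries at this row.
\item If $\partial K_l$ consists of columns, we add free coordinates for the other columns in $S$. Proposition~\ref{prop:columns} joins all these lattices along the columns in $S$.
\item The other components are \emph{mixed}. By Lemma~\ref{lem:mixed} there are at most $d^2\varphi^2$ of them.
\end{itemize}
We are left with at most $d^2\varphi^2+2$ lattices from a uniform class. Take their product with $\Z^S$. Impose that all copies of a column of $S$ agree with its entry in $\Z^S$. Impose that the entry of each row in $\Z^S$ is the sum of its entries in the other factors and of the terms $A_{ij}x_j$ coming from edges between $v$ and $\partial K$. These are boundedly many equations, on boundedly many coordinates, with coefficients bounded by $\varphi$. The lattice $\Lambda(K)$ is a coordinate projection of the result. Proposition~\ref{prop:rows} and Lemma~\ref{lem:basic}\,a) complete the induction.

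The lattice $\Lambda_A=\{(x,Ax): x\in\Z^n\}$ is a product of members of $\mathcal C_d$. Hence all these lattices have a common period $D=D(d,\varphi)$.

\smallskip\noindent\emph{The formulation.}
If $x\in P(b)$ is integral, then $b-Ax\ge(b-Ax)\bmod D$. This gives the inclusion $\subseteq$ in~\eqref{eq:main}. Conversely, let $b-Ax\in G_r$. Then $b-Ax=\Ex Y$ for random integer vectors $X,Y$ with $Y\ge0$ and $Y\equiv b-AX\pmod D$. Adding a random vector of $D\Z^n$ to $X$, we can assume $\Ex X=x$. Then $(X,b-Y)$ is a $D$-mixture of $\Lambda_A$ with mean $(x,Ax)$. Round it to $(X',AX')$. By (P1), $AX'\le b$ and $\Ex X'=x$. Thus $x\in P(b)_I$.

To obtain~\eqref{eq:modulus}, let the rows of $C$ be integral inner facet normals of all the polyhedra $G_r$. They are nonnegative. Put $B=CA$, and let the entry of $f_r$ for a row $c^T$ of $C$ be $-\min\{c^Ty: y\in G_r\}$.

\smallskip\noindent\emph{The converse.}
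By~\eqref{eq:modulus}, any modulus $D$ has the following property, for convex combinations $b=\sum_j\lambda_jb^j$:
\begin{equation}\label{eq:convex}
  x^j\in P(b^j)_I\text{ and }b^j\equiv b\!\!\pmod D\text{ for all }j\quad\Longrightarrow\quad\sum_j\lambda_jx^j\in P(b)_I .
\end{equation}
Let $D$ be a modulus of $A'=\binom AI$ and let $\bar A$ be a nonsingular square submatrix of $A$. Its rows in $A$, together with unit rows for the remaining columns, form a nonsingular $n\times n$ submatrix $\hat A$ of $A'$. The matrix $\bar A^{-1}$ is a block of $\hat A^{-1}$. Let $x=D\hat A^{-1}e_i$. Choose $b\in D\Z^{m+n}$ with $b\ge A'x$ and equality on the rows of $\hat A$, and choose $t\in\N$ with $tx$ integral. For the matrix $A'$ we have $0\in P(0)_I$ and $tx\in P(tb)_I$, so $x\in P(b)_I$ by~\eqref{eq:convex}. Since $x$ is a vertex of $P(b)$, it is integral. Hence $D\bar A^{-1}$ is integral, and $\varphi(A)$ divides $D$.
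\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
The induction used $\varphi$ only to bound the entries, the number $\kappa$, and the number of mixed components. If the dual treedepth is at most $d$, delete rows until the components are single columns, and then delete these. No mixed component arises, and the unimodular case is not needed. Primal treedepth is symmetric. In case b), delete the shared rows. Again no component is mixed, and the final components are unimodular with $U$ empty.
\end{proof}

\section{Applications}

\subsection{Convexity of value functions}\label{sec:value}

\begin{theorem}\label{thm:value}
Let $A$ and $D$ be as in Theorem~\ref{thm:main} or Corollary~\ref{cor:blocks}, and let $f:\Z^n\to\R\cup\{\infty\}$ be separable convex. Let $b=\sum_j\lambda_jb^j\in\Z^m$ be a convex combination with all $b^j\equiv b\pmod D$, and let $x^j\in\Z^n$ satisfy $Ax^j=b^j$ and $f(x^j)<\infty$. Then there is $x\in\Z^n$ with
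\[
  Ax=b\qquad\text{and}\qquad f(x)\le\sum_j\lambda_jf(x^j).
\]
\end{theorem}

\begin{proof}
The number $D$ was constructed as a period of $\Lambda_A$. The random vector that equals $(x^j,b)$ with probability $\lambda_j$ is a $D$-mixture. Its rounding $(X',AX')$ stays in the smallest box containing these points. So $AX'=b$ and $f(X')$ is finite, and (P1) gives $\Ex f(X')\le\sum_j\lambda_jf(x^j)$.
\end{proof}

Take for $f$ the function that is $0$ on the nonnegative orthant and $\infty$ elsewhere. The theorem then says that the points of the integer cone $A\Z^n_{\ge0}$ in a class modulo $D$ are exactly the points of that class in their convex hull.

\subsection{Programs with additional columns}\label{sec:milp}

Consider
\begin{equation}\label{eq:ip}
  \max\{c^Tx+w^Ty: Ax+Uy\le b,\ x\in\Z^n,\ y\in\Z^p\},
\end{equation}
where $U$ is an arbitrary integer matrix, encoded in binary. Bounded entries and bounded incidence treedepth of $A$ alone leave this problem NP-hard, even for $p=0$~\cite{EGKOPW}.

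\begin{theorem}\label{thm:milp}
Suppose that the incidence graph of $A$ has treedepth at most $d$, that an elimination forest of this height is given, and that $D$ is provided by Theorem~\ref{thm:main} or Corollary~\ref{cor:blocks}. Then~\eqref{eq:ip} reduces to $D^p$ mixed integer linear programs. Each has $p$ integer variables and $O(D^d(m+n))$ continuous variables and constraints, and can be written down in time polynomial in $D^d$ and the input length.
\end{theorem}

\begin{proof}
For each $\rho\in\{0,\dots,D-1\}^p$ put $r=(b-U\rho)\bmod D$ and consider
\[
  \max\{c^Tx+w^Ty:\ b-Uy-Ax\in G_r,\ x\in\R^n,\ y\in\rho+D\Z^p\}.
\]
By~\eqref{eq:main}, the feasible $x$ for a given $y$ form the polyhedron $P(b-Uy)_I$. So the best of these programs has the same value as~\eqref{eq:ip}. Given an optimal $y$, an optimal integral $x$ is found by linear programming and integer linear algebra~\cite{Sch}.

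We describe $G_r$ by the standard dynamic programming construction, compare~\cite{KK}. Traverse the elimination forest depth first. A state records, for each column $j$ on the current root path, a value $\xi_j$ modulo $D$. For each row $i$ on this path it records the part of $\sum_jA_{ij}\xi_j$ seen so far, modulo $D$. On entering a vertex we choose its value if it is a column, and we account for its edges to its ancestors. On leaving a row $i$ we know $(r-A\xi)_i\bmod D$. This defines an acyclic digraph with $O(D^d(m+n))$ arcs whose source--sink paths correspond to the vectors $\xi$. The vector $(r-A\xi)\bmod D$ is a linear function of the incidence vector of the path. So $G_r$ is a linear image of the unit flow polytope plus $\R^m_{\ge0}$.
\end{proof}

In a 4-block program, let $y$ be the global variables and let $A$ be the remaining $n$-fold matrix, including sign constraints and with each equation written as two inequalities. Both its dual and its incidence treedepth are bounded in terms of the block size. Theorem~\ref{thm:milp} and Lenstra's algorithm~\cite{Len} thus solve the program in fixed-parameter time, as first shown by other algorithms in~\cite{JOW,KLL}.

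\appendix

\section{Three lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
a) Given $D$, let $N=2D$ and consider
\[
  s_0=0,\quad s_N=\beta,\quad 0\le s_j-s_{j-1}\le1\ \ (1\le j\le N),\quad s_{j+1}-s_{j-1}=2w_j\ \ (1\le j<N).
\]
The matrix is banded, so its pathwidth is bounded by a constant. It arises from a totally unimodular matrix by doubling the columns of the $w_j$, so its fractionality is $2$. In an integer solution all increments $s_j-s_{j-1}$ are equal. Hence there are integer solutions for $\beta=0$ and $\beta=2D$, but not for $\beta=D$. By~\eqref{eq:convex}, $D$ is not a modulus.

\smallskip\noindent b) Consider the totally unimodular system $0\le y_j\le t+\beta_j$, $j=1,\dots,N$, over the integer points $(t,y)$ with $\sum_jy_j$ odd. These points form a coset of a lattice of index $2$. In coordinates of this coset we obtain a system $Ax\le b$ whose nonzero maximal subdeterminants are $\pm2$. The vector $b$ is affine in $\beta$, and all $\beta\in D\Z^N$ give the same class modulo $D$.

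The triples $(t,y,\beta)=(0,e_j,De_j)$ and $(D,e_j,De_j-D\mathbf 1)$ are feasible. Choose $j$ uniformly and take the second triple with probability $1/N$. The mean has $\beta=0$ and $t=D/N$. For $\beta=0$ all feasible points of the coset have $t\ge1$. So~\eqref{eq:convex} forces $D\ge N$.

\smallskip\noindent c) Let $R\subseteq\R^3$ be the tetrahedron with vertices $0$, $(1,1,0)$, $(1,0,1)$, $(0,1,1)$. Its facet normals have entries $\pm1$, its only integer points are its vertices, and its centroid is $o=(\frac12,\frac12,\frac12)$. Let
\[
  P=\Big\{(y_1,\dots,y_n)\in R^n:\ \sum_i\mathbf 1^Ty_i=\frac{3n}2\Big\}.
\]
Since $3n/2$ is odd, $P_I=\emptyset$. We use a protection argument in the style of~\cite{CCH}. Let $X_t$ be the set of points of $P$ in which at least $4t$ blocks equal $o$ and all others are vertices of $R$. We show by induction that $X_t$ is contained in the $t$-th Chv\'atal--Gomory closure $P^{(t)}$. As $X_{(n-2)/4}\ne\emptyset$, the rank is then at least $(n+2)/4$.

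Let $x\in X_{t+1}$ and $c=(c_1,\dots,c_n)\in\Z^{3n}$. We need $x'\in X_t$ with $c^Tx\le\lfloor c^Tx'\rfloor$. If $c^Tx\in\Z$, take $x'=x$. Otherwise $c^Tx\in\frac12+\Z$. Choose four blocks of $x$ that equal $o$. Move one of them to $0$ and the other three to nonzero vertices, making all choices uniformly at random. The result $x'$ lies in $X_t$ and has mean $x$.

Suppose that $c^Tx'$ is constant. Varying the nonzero vertices shows that $c_i=\alpha_i\mathbf 1$ on each block that equals $o$. Varying the block that is moved to $0$ shows that these integers $\alpha_i$ coincide. The linking equation then gives $c^Tx\in\Z$, a contradiction. So some outcome has $c^Tx'>c^Tx$. Both values are half-integral, and hence $\lfloor c^Tx'\rfloor\ge c^Tx+\frac12$.
\end{proof}

\end{document}
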